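# Arbitrary Effects Across Levels in Supervised Heterogeneity Analysis

Claude

*Autonomous unpublished manuscript*

*Abstract:* In multi-level supervised heterogeneity analysis, one population is described by several mixtures of regressions with different numbers of groups. It is natural to read the effects at a coarse level as averages of those at a finer level, and to expect the important variables to be nested. We ask which relations of this kind are forced by the likelihood. We study population maximum likelihood fits of normal linear regression mixtures with group-specific intercepts and variances, for any covariate distribution with finite fourth moments and nonsingular covariance. Given distinct numbers of groups $m_1,\dots,m_L$, the slopes at all $L$ levels can be prescribed arbitrarily. They are the slopes of the unique best fits to a single population with $N=m_1+\dots+m_L$ subgroups of nearly equal size. With at least $3N-3$ covariates, fewer subgroups do not suffice. At a single level with $m\ge2$ groups, every slope matrix, including an entirely negative one, arises from $m+1$ subgroups whose slopes are all positive. The constructions use effects that are weak relative to the noise. For normal covariates, we show that the averaging interpretation holds up to an explicit error when the fitted groups overlap little and the sample groupings are nearly nested.

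*Key words and phrases:* Finite mixture regression, Misspecification, Multi-level, Nested effects, Sign reversal.

## 1. Introduction

Finite mixture regression (FMR) is a standard tool for supervised heterogeneity analysis, under which unobserved groups of samples follow different regression models. Variable selection for FMR is well developed when the number of groups is correct (Khalili and Chen, 2007; Städler et al., 2010), and has recently been extended to the case where it is too large (Khalili et al., 2026). Multi-level analysis deliberately uses numbers that are too small, so as to describe one population at several resolutions.

Two ways of linking the resolutions have been proposed. Ren et al. (2022) nest the sample groupings. Wang, Zhang and Ma (in press), referred to as WZM below, nest the important variables. They regard the upper-level parameters as a shrunk version of the lower-level ones, and motivate this with an upper level consisting of one group, where common effects are averaged and opposite effects cancel. They then impose nesting through a constraint and a penalty, and extend the penalty to three or more levels.

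This raises a question that precedes estimation. *If each level is simply the best fit with its number of groups, how must the effects at different levels be related?* One might expect at least that a variable unimportant with four groups is unimportant with two. One might also expect that a variable raising the response in every true subgroup raises it in some coarse group.

We show that neither is true. First, once the number of true subgroups reaches the total number of groups over all the levels, the slopes at these levels satisfy no relation at all. This threshold is sharp when there are enough covariates. Second, a level with at least two groups can reverse or magnify the true effects without limit. Third, for normal covariates, we bound the departure from averaging in terms of group overlap and of how far the sample groupings are from being nested. This connects the nested structure of Ren et al. (2022) with that of WZM.

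In the literature, the closest structural study is Chen et al. (2024), on equally weighted normal location mixtures with known variance. Allowing too few fitted components, they show that stationary fitted centers lie in the span of the true centers. Under separation, they also show that local optima are built from approximate averages and approximate copies of true centers. They compare one fit with the truth, whereas our main result determines the joint range of the slopes of several globally optimal fits. Underfitted mixtures also appear in order selection (Leroux, 1992), where the interest is in their likelihood values. We are not aware of an earlier result on this joint range.

Three ideas from other fields should be credited. Showing that a linear map is onto, and hence that every paradox occurs, is the strategy of Saari (1989) for voting rules. Sign reversal through negative weights is known for two-way fixed effects regression (de Chaisemartin and D'Haultfœuille, 2020). The mechanism behind our reversal is a regression form of the Will Rogers phenomenon in cancer staging (Feinstein et al., 1985).

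## 2. Model

### 2.1 Data and Model Settings

Throughout, the distribution of the covariate vector $X\in\mathbb R^p$ is fixed. It has mean zero, nonsingular covariance $\Sigma$, and finite fourth moments. It may be discrete, and its coordinates may be dependent. A *population with $K$ subgroups* is a distribution of $(X,Y)$ with
$$
Y=\mu^*_I+X^\top\beta^*_I+\sigma^*_I\epsilon,\qquad P(I=i)=\pi_i^*>0,\quad i=1,\dots,K,
\tag{2.1}
$$
where $I$, $X$ and $\epsilon\sim N(0,1)$ are independent and $\sigma_i^*>0$. Denote by $\Delta$ the $K\times p$ matrix with rows $\beta_i^{*\top}$. A population is *null* if $\Delta=0$. The $K$ subgroups are pairwise distinct in all our existence results.

### 2.2 Fits at Multiple Levels

Let $\phi(\cdot;\mu,\sigma)$ be the $N(\mu,\sigma^2)$ density. *Level $m$* uses the model and population log-likelihood
$$
f_\theta(y\mid x)=\sum_{k=1}^m\pi_k\,\phi(y;\mu_k+x^\top b_k,\sigma_k),\qquad
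\mathcal L_m(\theta)=E\log f_\theta(Y\mid X).
\tag{2.2}
$$
Here $\theta=(\pi,\mu,\sigma,B)$, and the $m\times p$ *slope matrix* $B$ has rows $b_k^\top$. The only constraints are $\pi_k>0$, $\sum_k\pi_k=1$ and $\sigma_k>0$. As in the algorithm and simulations of WZM, each group has its own intercept.

We call level $m$ *regular* if $\mathcal L_m$ has a global maximizer that is unique up to relabeling and has a negative definite Hessian, with $\pi$ expressed in $m-1$ free coordinates. This maximizer is the *fit*, and $B_m$ denotes its slope matrix under a suitable labeling. On a compact parameter set containing it, the fit is the limit of the maximum likelihood estimator, up to relabeling (White, 1982).

We introduce the following notations. With $r_k=y-\mu_k-x^\top b_k$, define
$$
w_k=\frac{\pi_k\phi(r_k;0,\sigma_k)}{f_\theta(y\mid x)},\qquad a_k=\frac{r_k}{\sigma_k^2},\qquad \psi_k=w_ka_k .
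$$
Thus $w_k$ is the posterior membership and $\psi_k$ is the score for $\mu_k$. Differentiation gives
$$
A_{kl}:=\frac{\partial\psi_k}{\partial r_l}=1\{k=l\}\frac{w_k}{\sigma_k^2}-\Gamma_{kl},\qquad
\Gamma_{kl}:=\big(1\{k=l\}w_k-w_kw_l\big)a_ka_l .
\tag{2.3}
$$
These quantities are evaluated at the fit, and a first subscript $m$ is added when several levels are involved. The matrix $H=E(A)$ is minus the intercept block of the Hessian, and so is positive definite at a regular level.

## 3. Statistical Properties

Let $\mathcal M$ be a nonempty finite set of levels, and let $N=\sum_{m\in\mathcal M}m$ be the total number of fitted groups.

**Theorem 1.** *Under the settings of Section 2, the following hold.*

1. *(Arbitrary effects): Let $K\ge N$, and let a matrix in $\mathbb R^{m\times p}$ be given for each $m\in\mathcal M$. There is a population with $K$ subgroups for which every $m\in\mathcal M$ is regular and $B_m$ equals the given matrix. Its subgroup proportions can be taken arbitrarily close to any prescribed positive proportions.*
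2. *(Sharpness): If $p\ge3N-3$, the tuples $(B_m)_{m\in\mathcal M}$ produced by populations with fewer than $N$ subgroups, regular at all these levels, form a set of Lebesgue measure zero.*
3. *(Failure of nesting): For all $1\le m'<m<K$, there is a population with $K$ subgroups, regular at levels $m'$ and $m$, for which the first column of $B_m$ is zero and that of $B_{m'}$ is not.*

All the proofs are presented in Supplementary Materials.

**Remarks:** By part 1, any sequence of sets can be the sets of important variables at the chosen levels. For example, with $p\ge10$ there is a population of six nearly equal subgroups whose best two-group fit uses exactly variables 1–5, and whose best four-group fit uses exactly variables 6–10. By part 3, nesting between two levels can fail whenever the finer one is itself coarser than the truth. This covers the upper and middle levels of every three-level analysis. There is no conflict with the theory of WZM, whose upper-level target is defined under a support constraint. Rather, their constraint is a substantive assumption, which can change the target of estimation.

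**Rationale** Near a null population, the fitted slopes are to first order a linear function $T\Delta$ of the true slopes, where $T$ is an $N\times K$ matrix. The main task is to find a null population for which all the levels are regular and $T$ has full rank. We build one by splitting one subgroup at a time, in such a way that the scores at different levels have different tail behavior. Rescaling the response then turns the local statement into a global one.

Theorem 1 compares fitted levels with each other. The next result compares a fitted level with the truth.

**Theorem 2.** *Under the settings of Section 2, let $m\ge2$, and let $B\in\mathbb R^{m\times p}$ be arbitrary, with rows $b_k^\top$.*

1. *(Sign reversal): There is a population with $m+1$ subgroups, all of whose true slopes are strictly positive, for which level $m$ is regular and $B_m=B$.*
2. *(Magnification): For every $\eta>0$, there is a population with finitely many subgroups and $\max_i\|\beta_i^*-b_1\|_2<\eta$, for which level $m$ is regular and $B_m=B$.*

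**Remarks:** Part 1 cannot be improved in either count. With one group, the fitted slope vector is $\sum_i\pi_i^*\beta_i^*$, and with $m$ subgroups a regular level $m$ is the truth. Thus the one-group illustration of averaging is exceptional.

To see the mechanism, consider two coarse groups and a small subgroup lying between them. As a covariate increases, this subgroup moves up and migrates from the lower group to the higher one. The lower group loses its largest responses, and the higher group gains responses smaller than its own. Both fitted means fall, although the mean of every true subgroup rises.

Part 2 shows that a population with nearly identical slopes can display arbitrary heterogeneity at a coarse level. By Lemma 1 below, strict sign patterns in both theorems persist under small perturbations of all the population parameters.

## 4. Extension: Approximate Averaging under Normal Covariates

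We now examine when the averaging interpretation is accurate. For a regular level $m$, define
$$
\bar\beta_{mk}=\frac{E(w_{mk}\beta_I^*)}{\pi_{mk}},\qquad
\kappa_m=\max_k\frac{\sigma_{mk}^2}{\pi_{mk}}\sum_{l}E|\Gamma_{mkl}|,\qquad
R_j=\max_i\beta^*_{ij}-\min_i\beta^*_{ij}.
$$
The vector $\bar\beta_{mk}$ is the average true slope among the members of group $k$. The index $\kappa_m$ measures overlap, since $\Gamma$ vanishes wherever all the memberships are zero or one.

For regular levels $m'<m$, let $G_1,\dots,G_{m'}$ be a partition of $\{1,\dots,m\}$ into nonempty sets. The departure from nested sample groupings is measured by
$$
\rho=\max_{l}\frac{1}{\pi_{m'l}}\,E\Big|w_{m'l}-\sum_{k\in G_l}w_{mk}\Big| .
$$

**Theorem 3.** *Suppose that $X$ is normal and level $m$ is regular.*

1. *(Signed averaging): $B_m=W\Delta$ for an $m\times K$ matrix $W$ whose rows sum to one.*
2. *(Averaging under small overlap): If $\kappa_m<1$, then $|b_{mkj}-\bar\beta_{mkj}|\le R_j\kappa_m/(1-\kappa_m)$ for all $k$ and $j$.*
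3. *(From nested samples to nested effects): If, in addition, level $m'<m$ is regular and $\kappa_{m'}<1$, then for all $l$ and $j$,*
$$
\left|b_{m'lj}-\frac{\sum_{k\in G_l}\pi_{mk}b_{mkj}}{\sum_{k\in G_l}\pi_{mk}}\right|
\le\left(\frac{\kappa_m}{1-\kappa_m}+\frac{\kappa_{m'}}{1-\kappa_{m'}}+\rho\right)R_j .
$$

**Remarks:** Part 1 is the regression counterpart of Theorem 1 and Corollary 2 of Chen et al. (2024), and follows from the same use of Stein's identity. It shows that, with normal covariates, a variable irrelevant in every true subgroup is irrelevant at every regular level. This supports the two-level structure of WZM when the lower level is the truth. It also shows that $N$ affinely independent fitted slope vectors require $K\ge N$. So, for normal covariates, the threshold in Theorem 1 is already sharp when $p\ge N-1$. By Theorem 2, the weights in $W$ can be negative. By part 3, a variable unimportant at level $m$ has small effects at level $m'$, relative to $R_j$, if the overlaps and $\rho$ are small.

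## 5. Discussion

For normal linear FMR, we have determined the possible slopes of the best fits at several levels. They are unrestricted once the population has as many subgroups as the fits have groups in total, and this count is sharp when there are enough covariates. With normal covariates, approximate nesting of effects is recovered from well-separated and nearly nested sample groupings.

The results are at the population level. The constructions use effects that are small relative to the error standard deviations. They also use strongly overlapping subgroups in Theorem 1, one small subgroup in part 1 of Theorem 2, and small fitted groups in part 2. We have not quantified the sample size needed to detect these effects. It can be of interest to find the smallest $K$ in Theorem 1 for small $p$, and to determine whether positive true slopes can produce arbitrary slopes at several levels $m\ge2$ simultaneously.

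## Supplementary Materials

Below, $C$ and $c$ denote positive constants that may change from line to line.

### S1. Stability of Regular Fits

For populations with conditional densities $f_n^*$ and $f^*$, write $P_n\to P$ if the $f_n^*$ are uniformly bounded, $f_n^*\to f^*$ pointwise, and $E_{P_n}Y^4\to E_PY^4$. This holds when the parameters in (2.1) converge, even if some proportions tend to zero.

**Lemma 1.** *Suppose that level $m$ is regular for $P$ and $P_n\to P$. Then it is regular for $P_n$ for all large $n$. After relabeling, the fits and their Hessians converge to those of $P$. For fixed $K$, the population parameters at which level $m$ is regular form an open set, on which the fit is locally $C^1$.*

*Proof.* The function $\log f_\theta$ and its first two derivatives in $\theta$ are bounded by $C(1+\|x\|^4+y^4)$, locally uniformly in $\theta$. Apply Scheffé's lemma to $(1+\|x\|^4+y^4)f^*_n$. It shows that $\mathcal L_m(\cdot;P_n)\to\mathcal L_m(\cdot;P)$ together with two derivatives, uniformly on compact sets.

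Let $\theta^\circ$ be the fit for $P$. We claim that every sequence with $\liminf_n\mathcal L_m(\theta_n;P_n)\ge\mathcal L_m(\theta^\circ;P)$ has a subsequence converging to a relabeling of $\theta^\circ$.

Pass to a subsequence on which $\pi_{kn}\to\tilde\pi_k\in[0,1]$ and $\sigma_{kn}\to\tilde\sigma_k\in[0,\infty]$. Regard $(\mu_{kn},b_{kn})$ as a linear form on $\mathbb R^{p+1}$. For each $k$ in turn, choose a subspace $U_k$ of largest dimension on which a further subsequence of these forms converges. Off $U_k$, they then tend to infinity in absolute value, since otherwise $U_k$ could be enlarged. Extend the limit on $U_k$ to a linear form $(\tilde\mu_k,\tilde b_k)$.

If $\tilde\sigma_k\in\{0,\infty\}$, the $k$-th component density tends to zero in measure, for the product of the law of $X$ and Lebesgue measure. Hence, along a further subsequence, $f_{\theta_n}$ converges almost everywhere to
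$$
\tilde f(y\mid x)=\sum_{k\in\mathcal J}\tilde\pi_k\,\phi(y;\tilde\mu_k+x^\top\tilde b_k,\tilde\sigma_k)\,1\{(1,x)\in U_k\},
$$
where $\mathcal J=\{k:\tilde\pi_k>0,\ 0<\tilde\sigma_k<\infty\}$. If $f_n^*\le C$, then for every $s>0$,
$$
-f_n^*\log f_{\theta_n}+sf_{\theta_n}+f_n^*\{\log(C/s)-1\}\ge0,
$$
as is seen by minimizing over the value of $f_{\theta_n}$. Fatou's lemma gives $\limsup_n\mathcal L_m(\theta_n;P_n)\le E\log\tilde f+s$. Letting $s\to0$ yields $\mathcal L_m(\theta^\circ;P)\le E\log\tilde f$. In particular, $\mathcal J$ is nonempty.

Obtain $f^+\ge\tilde f$ from $\tilde f$ by dropping the indicators and normalizing the weights. It is a level-$m$ density, with a component repeated if $|\mathcal J|<m$. Therefore $f^+$ is a maximizer, and $f^+=\tilde f$ almost everywhere. A repeated component would give a continuum of maximizers, so $|\mathcal J|=m$. Also $(1,X)\in U_k$ almost surely, so $U_k=\mathbb R^{p+1}$ because $\Sigma$ is nonsingular. The claim follows.

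Now take a small closed ball around $\theta^\circ$ on which the Hessian for $P$ is negative definite. For large $n$, the same holds for $P_n$. By the claim, for large $n$ the supremum of $\mathcal L_m(\cdot;P_n)$ outside the relabelings of the open ball is smaller than $\mathcal L_m(\theta^\circ;P_n)$. So the maximizers are exactly the relabelings of the unique maximizer in the ball. The ball is arbitrarily small, which gives convergence.

Finally, substitute (2.1) into (2.2). The first two derivatives of the integrand in $\theta$ and the population parameters are locally bounded by $C(1+\|X\|^4+\epsilon^4)$. Thus $\mathcal L_m$ is jointly $C^2$, and the implicit function theorem gives the last assertion. ∎

**Lemma 2.** *Consider a null population.*

*(i) If it has $m$ subgroups with distinct variances, level $m$ is regular and the fit is the population itself.*

*(ii) At every regular level $m$, $B_m=0$.*

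*Proof.* (i) The maximizers are those $\theta$ for which $f_\theta(\cdot\mid x)$ is the true density for almost every $x$. Finite mixtures of univariate normal distributions are identifiable (Teicher, 1963). So the triples $(\pi_k,\mu_k+x^\top b_k,\sigma_k)$ are a permutation of the true triples. The variances determine this permutation, which is therefore free of $x$. Hence $B=0$, and the maximizer is unique up to relabeling.

The Hessian is minus the Fisher information. A null direction gives, for almost every $x$ and all $y$,
$$
\sum_k\phi(y;\mu_k,\sigma_k)\big[c_k+(d_k+x^\top e_k)(y-\mu_k)+h_k\{(y-\mu_k)^2-\sigma_k^2\}\big]=0,
$$
where the coefficients are nonzero multiples of the coordinates of the direction. Normal densities with distinct variances are linearly independent over the polynomials, as their tails show. Since $\Sigma$ is nonsingular, all the coefficients vanish.

(ii) By the independence of $X$ and $Y$, $\mathcal L_m(\pi,\mu,\sigma,B)=E\,\mathcal L_m(\pi,\mu+BX,\sigma,0)$. So, at the fit, $(\pi,\mu+BX,\sigma,0)$ is almost surely a maximizer too. Uniqueness up to relabeling gives $B=0$. ∎

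### S2. Linearization at a Null Population

For a null population and a regular level $m$, the vector $\psi_m=(\psi_{mk})_{k\le m}$ is a function of $y$ alone, with $\psi_{mk}'=\sum_lA_{mkl}$. Define
$$
v_m(\nu,\tau)=E\,\psi_m'(\nu+\tau\epsilon),\qquad
V_m=\big(v_m(\mu_i^*,\sigma_i^*)\big)_{i\le K},\qquad
T_m=H_m^{-1}V_m\Pi,
$$
where $V_m$ is $m\times K$ and $\Pi=\operatorname{diag}(\pi^*)$. A subscript $\mathcal M$ means that the vectors or matrices for $m\in\mathcal M$ are stacked. Note that $T_{\mathcal M}$ and $V_{\mathcal M}$ have the same rank.

In the situation of Lemma 2(i), integration by parts gives $(V_m\Pi)_{ki}=E(\psi_{mk}\psi_{mi})$. By the information equality,
$$
V_m\Pi=H_m .
\tag{S.1}
$$

**Lemma 3.** *Let a null population with $K$ subgroups be regular at all levels in $\mathcal M$. Let $\mathcal M_0\subseteq\mathcal M$ be such that $T_{\mathcal M_0}$ has full row rank, and let $\Delta_0\in\mathbb R^{K\times p}$. For small $t>0$, there are populations with the same proportions, regular at all levels in $\mathcal M$, such that $B_m=T_m\Delta_0$ for $m\in\mathcal M_0$. As $t\to0$, their true slopes tend to $\Delta_0$, and $B_m\to T_m\Delta_0$ for all $m\in\mathcal M$.*

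*Proof.* Keep $(\pi^*,\mu^*,\sigma^*)$ fixed, and let $\Phi_m(\Delta)$ be the fitted slope matrix when the true slopes are $\Delta$. By Lemmas 1 and 2, $\Phi_m$ is $C^1$ near zero and $\Phi_m(0)=0$.

At the null population, $X$ is centered and independent of $Y$. So the mixed second derivatives of $\mathcal L_m$ between a slope, true or fitted, and $(\pi,\mu,\sigma)$ vanish. From $\partial\mathcal L_m/\partial b_k=E(\psi_{mk}X)$, we obtain
$$
\frac{\partial^2\mathcal L_m}{\partial b_k\,\partial b_l^\top}=-(H_m)_{kl}\,\Sigma,\qquad
\frac{\partial^2\mathcal L_m}{\partial b_k\,\partial\beta_i^{*\top}}=\pi_i^*(V_m)_{ki}\,\Sigma .
$$
Implicit differentiation shows that the derivative of $\Phi_m$ at zero is $\Delta\mapsto T_m\Delta$.

Dividing $Y$ by $t$ divides all true and fitted intercepts, standard deviations and slopes by $t$, and preserves regularity. Thus the population with parameters $(\pi^*,\mu^*/t,\sigma^*/t,\Delta)$ has slope matrices $\Phi_m(t\Delta)/t$.

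Extend this function of $(t,\Delta)$ by $T_m\Delta$ at $t=0$. The extension and its derivative in $\Delta$ are continuous near $(0,\Delta_0)$. For the levels in $\mathcal M_0$ jointly, that derivative is onto at $(0,\Delta_0)$. The implicit function theorem gives $\Delta(t)\to\Delta_0$ with $\Phi_m(t\Delta(t))/t=T_m\Delta_0$ for $m\in\mathcal M_0$. Continuity gives the remaining limits. ∎

### S3. Proof of Theorem 1

For a fit with distinct variances, label the groups so that $\sigma_{m1}<\dots<\sigma_{mm}$. Define the *gaps*
$$
g_{mk}=\sigma_{mk}^{-2}-\sigma_{mm}^{-2}>0,\qquad k<m .
$$

**Lemma 4.** *Let a null population be regular at all levels in $\mathcal M$. Suppose that each fit has distinct variances and distinct intercepts, and that the gaps $g_{mk}$, $m\in\mathcal M$, $k<m$, are all distinct. Then the vectors $v_{\mathcal M}(\nu,\tau)$ span $\mathbb R^N$ as $(\nu,\tau)$ ranges over any nonempty open subset of $\mathbb R\times(0,\infty)$.*

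*Proof.* Suppose that $(c_{mk})$ is orthogonal to all these vectors, and put $h=\sum_{m,k}c_{mk}\psi_{mk}$. The function $h'$ has polynomial growth. For a suitable fixed $\tau$, the entire function $\nu\mapsto Eh'(\nu+\tau\epsilon)$ vanishes on an interval, and hence everywhere. By uniqueness of the Laplace transform, $h'=0$.

With $d_{mk}=c_{mk}/\sigma_{mk}^2$ and $w_{mm}=1-\sum_{k<m}w_{mk}$,
$$
h(y)=\sum_md_{mm}(y-\mu_{mm})+\sum_m\sum_{k<m}w_{mk}(y)\big[d_{mk}(y-\mu_{mk})-d_{mm}(y-\mu_{mm})\big].
$$
As $y\to\infty$, $\log w_{mk}(y)=-g_{mk}y^2/2+O(y)$. The double sum therefore tends to zero. Since $h$ is constant, the first sum is constant and the double sum vanishes identically.

If some bracket were a nonzero polynomial, the one with the smallest gap would dominate the double sum as $y\to\infty$. So every bracket is zero. Since $\mu_{mk}\ne\mu_{mm}$, this gives $d_{mk}=d_{mm}=0$ for every $m\ge2$. If $1\in\mathcal M$, constancy of the first sum then gives $d_{11}=0$. ∎

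**Lemma 5.** *Write $\vartheta=(\pi,\mu,\sigma)$, and let $f_\vartheta$ be the level-$m$ density with $B=0$. The function*
$$
\lambda(\vartheta,\nu,\tau)=\int\phi(y;\nu,\tau)\log f_\vartheta(y)\,dy
$$
*is real analytic wherever $\sigma_m>\max_{k<m}\sigma_k$.*

*Proof.* Write $f_\vartheta(y)=\pi_m\phi(y;\mu_m,\sigma_m)\{1+S(y)\}$. On a small complex neighborhood of a real parameter point, the real parts of $\sigma_k^{-2}-\sigma_m^{-2}$, $k<m$, are bounded below by a positive constant. So there is $y_0$ such that $|S(y)|\le1/2$ for $|y|\ge y_0$.

At the real point, $S\ge0$. After shrinking the neighborhood, $S$ is therefore bounded with $\operatorname{Re}S\ge-1/2$ for all real $y$. Thus $\log f_\vartheta(y)$ has a holomorphic extension bounded by $C(1+y^2)$, while $|\phi(y;\nu,\tau)|\le Ce^{-cy^2}$. The integral is holomorphic. ∎

For a null population, $\mathcal L_m(\vartheta,0)=\sum_i\pi_i^*\lambda(\vartheta,\mu_i^*,\sigma_i^*)$, and the $k$-th entry of $v_m$ is $\partial^2\lambda/\partial\mu_k\partial\nu$. Combine Lemmas 1, 2 and 5 with the analytic implicit function theorem. Among null populations, a regular fit with distinct variances and its matrix $V_m$ then depend analytically on $(\pi^*,\mu^*,\sigma^*)$.

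**Proposition 1.** *Let $M=\max\mathcal M$ and $K\ge M$, and let $q\in\mathbb R^K$ be a positive probability vector. There is a null population with $K$ subgroups, distinct variances, and proportions arbitrarily close to $q$, that is regular at levels $1,\dots,M$ and satisfies*
$$
\operatorname{rank}V_{\mathcal M}=\min(K,N),\qquad \operatorname{rank}V_M=M .
$$

*Proof.* For $J=1,\dots,K$, we construct a null population $P_J$ with $J$ subgroups and $\sigma_1^*<\dots<\sigma_J^*$. Its proportions will be as close as desired to $(q_1,\dots,q_{J-1},q_J+\dots+q_K)$, and it will satisfy the following.

(a) Every level $m\le\min(J,M)$ is regular, with distinct fitted variances and distinct fitted intercepts.

(b) The gaps $g_{mk}$, $k<m\le\min(J,M)$, are all distinct.

(c) If $J\ge M$, then $\operatorname{rank}V_{\mathcal M}=\min(J,N)$ and $\operatorname{rank}V_M=M$.

Start with $P_1$ under which $Y\sim N(0,1)$. Given $P_J$, define $P(t,\nu,\tau)$ by transferring a fraction $t\in[0,1]$ of its last subgroup to a new subgroup $N(\nu,\tau^2)$. This distribution equals $P_J$ if $t=0$ or if $(\nu,\tau)=(\mu_J^*,\sigma_J^*)$.

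Let $\mathcal D$ be a small open disc centered at $(\mu_J^*,\sigma_J^*)$. By Lemma 1 and compactness of $[0,1]$, the levels $m\le\min(J,M)$ are regular throughout $[0,1]\times\mathcal D$. Their fits are uniformly as close as desired to those of $P_J$. Thus (a) and (b) persist for these levels, and the ranks in (c) cannot decrease.

These fits are continuous on $[0,1]\times\mathcal D$, analytic on $(0,1)\times\mathcal D$, and equal to those of $P_J$ at $t=0$. We use the following consequence of the identity theorem.

(∗) A function that is continuous on $[0,1]\times\mathcal D$, analytic on $(0,1)\times\mathcal D$, and not identically zero at $t=0$, is nonzero on a dense open subset of $(0,1)\times\mathcal D$.

We choose $(t,\nu,\tau)$ from the nonempty open set on which $t\in(0,1)$ is close to the value required by $q$, $(\nu,\tau)\in\mathcal D$, $\tau>\sigma_J^*$, and $\nu\notin\{\mu_1^*,\dots,\mu_J^*\}$. There are three cases.

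*Case $J<M$.* By Lemma 2(i) and (a), the intercepts of $P_J$ are distinct. By Lemma 2(i) again, level $J+1$ is regular for the new population and satisfies (a). Its gaps $\sigma_k^{*-2}-\tau^{-2}$, $k\le J$, are distinct from each other.

Consider the difference between one of these gaps and a gap $g_{ml}(t,\nu,\tau)$ with $m\le J$. At $t=0$, the first varies with $\tau$ and the second is constant. By (∗), we can make all these finitely many differences nonzero, which gives (b). If $J+1=M$, then $V_M$ is invertible by (S.1), which gives (c).

*Case $M\le J<N$.* At $t=0$, the first $J$ columns of $V_{\mathcal M}$ are the linearly independent columns for $P_J$. The last column is $v_{\mathcal M}(\nu,\tau)$, computed from the fits of $P_J$. By Lemma 4, it lies outside the span of the others for some $(\nu,\tau)\in\mathcal D$. So some minor of order $J+1$ is not identically zero at $t=0$. By (∗), we can make it nonzero, which gives (c).

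*Case $J\ge N$.* The rank is already $N$, and any choice works. ∎

*Proof of Theorem 1.* For part 1, take the population in Proposition 1. Then $T_{\mathcal M}$ has full row rank, so $T_{\mathcal M}\Delta_0$ equals the stack of the given matrices for some $\Delta_0$. Apply Lemma 3 with $\mathcal M_0=\mathcal M$.

For part 2, populations with $K\le N-1$ subgroups have at most
$$
(N-1)(p+3)-1=Np+(3N-4-p)<Np
$$
free parameters. By Lemma 1, the tuples they produce, under all labelings, lie in countably many $C^1$ images of open sets of dimension less than $Np$. Each image has measure zero in $\mathbb R^{Np}$.

For part 3, apply Proposition 1 with $\mathcal M=\{m',m\}$. Then
$$
\operatorname{rank}T_{\mathcal M}=\min(K,m+m')>m=\operatorname{rank}T_m .
$$
So there is $\delta\in\mathbb R^K$ with $T_m\delta=0$ and $T_{m'}\delta\ne0$. Apply Lemma 3 with $\mathcal M_0=\{m\}$ and any $\Delta_0$ whose first column is $\delta$. ∎

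### S4. Proof of Theorem 2

Only level $m$ is involved, and we drop its subscript.

*Part 1.* For $z>1$, consider the null population with $m$ subgroups given by
$$
\sigma_k=k,\qquad \mu_1=-z,\quad \mu_k=kz\ \ (k\ge2),\qquad (\pi_1,\dots,\pi_m)\propto(m-1,2^2,\dots,m^2).
$$
By Lemma 2(i), it is its own regular fit. At $y=0$, we have $|r_k|/\sigma_k=z$ for all $k$. So $w_k(0)\propto\pi_k/\sigma_k$ does not depend on $z$. Also $a_1=z$ and $a_k=-z/k$ for $k\ge2$, which gives $\sum_kw_ka_k=0$ at $y=0$. By (2.3),
$$
\psi_k'(0)=(1-z^2)\,w_k(0)/\sigma_k^2 .
$$

Let $\phi_k$ be the $k$-th component density. For $k\ne l$, we have $w_kw_lf_\theta\le(\phi_k\phi_l)^{1/2}$. The right side is $O(e^{-cz^2})$ times a normal density with fixed variance and mean $O(z)$. Every entry of $\Gamma$ is a finite sum of such products $w_kw_l$, each multiplied by a quadratic in the $a$'s. Hence $E\Gamma\to0$ and $H\to\operatorname{diag}(\pi_k/\sigma_k^2)$ as $z\to\infty$. Therefore
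$$
\frac{H^{-1}\psi'(0)}{1-z^2}\longrightarrow\big(w_k(0)/\pi_k\big)_{k\le m}.
$$
Fix $z$ so large that all entries of $H^{-1}\psi'(0)$ are negative. Then fix $\tau<1$ so small that all entries of $u=H^{-1}v(0,\tau)$ are negative.

Add a subgroup $N(0,\tau^2)$ with proportion $s$, multiplying the other proportions by $1-s$. By Lemma 1 and (S.1), level $m$ is regular for small $s$, and
$$
T=\big(I_m+o(1),\ s\{u+o(1)\}\big)\qquad\text{as }s\to0 .
$$
For small $s$, this matrix has full row rank, and its kernel contains a vector $\delta$ with strictly positive entries. Solve $T\Delta_0=B$, and add a large multiple of $\delta$ to each column of $\Delta_0$. This preserves the equation and makes all the entries positive. Lemma 3 completes the proof.

*Part 2.* Take a null population $P$ with $m$ subgroups, zero intercepts, and $\sigma_1>\dots>\sigma_m>1$. By Lemma 2(i), it is its own regular fit. Its response is distributed as $Z+\epsilon$, where $Z$ is independent of $\epsilon$ and has density $\gamma=\sum_k\pi_k\gamma_k$, with $\gamma_k$ the $N(0,\sigma_k^2-1)$ density.

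Put $Q_k=\pi_k\gamma_k/\gamma$. Since $\gamma_k\le C\gamma_1$, we have $Q_k\le C\pi_k/\pi_1$, with $C$ free of $\pi$. Fix $\pi_2,\dots,\pi_m$ so small that
$$
\sup_z\Big\|\sum_kQ_k(z)b_k-b_1\Big\|_2\le\eta/2 .
\tag{S.2}
$$

Let $F_n$ be finitely supported distributions converging to the law of $Z$, weakly and in fourth moment. Let $P_n$ be the null population with subgroups $N(z_i,1)$, where the $z_i$ are the atoms of $F_n$ and the proportions are their masses. Then $P_n\to P$, and Lemma 1 applies. We mark quantities for $P_n$ by $(n)$, and let $Q^{(n)}$ be the matrix with entries $Q_k(z_i)$.

The functions $v^{(n)}(z,1)$ are bounded by $C(1+z^2)$ and converge locally uniformly to $v(z,1)$. So the $k$-th column of $V^{(n)}\Pi^{(n)}Q^{(n)}$ satisfies
$$
\int v^{(n)}(z,1)\,Q_k(z)\,dF_n(z)\longrightarrow\pi_k\int v(z,1)\gamma_k(z)\,dz=\pi_k\,v(0,\sigma_k).
$$
By (S.1), the limit is the $k$-th column of $H$. Hence $T^{(n)}Q^{(n)}\to I_m$.

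For large $n$, $T^{(n)}$ therefore has full row rank, and $\Delta_0=Q^{(n)}(T^{(n)}Q^{(n)})^{-1}B$ satisfies $T^{(n)}\Delta_0=B$. The rows of $Q^{(n)}$ are probability vectors. So, by (S.2), all rows of $\Delta_0$ are within $\eta/2+o(1)$ of $b_1^\top$. Fix a large $n$ and apply Lemma 3. ∎

### S5. Proof of Theorem 3

Stationarity in $\pi$ and $b_k$ gives $Ew_k=\pi_k$ and $E(\psi_kX)=0$. Given $(I,\epsilon)$, the residual $r_l$ is affine in $X$ with gradient $\beta_I^*-b_l$. Stein's identity $E\{Xh(X)\}=\Sigma E\nabla h(X)$ (Stein, 1981) applies, because $\psi_k$ and its gradient have polynomial growth. It yields
$$
\sum_lE\{A_{kl}(\beta_I^*-b_l)\}=0,\qquad k=1,\dots,m .
\tag{S.3}
$$

*Part 1.* Define $\Lambda_{ki}=E[1\{I=i\}\sum_lA_{kl}]$. Then (S.3) reads $HB_m=\Lambda\Delta$, and $\Lambda$ and $H$ have the same row sums. Take $W=H^{-1}\Lambda$.

*Part 2.* Substituting (2.3) into (S.3) gives
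$$
\bar\beta_{kj}-b_{kj}=\frac{\sigma_k^2}{\pi_k}\sum_lE\{\Gamma_{kl}(\beta^*_{Ij}-b_{lj})\}.
$$
Let $e=\max_k|\bar\beta_{kj}-b_{kj}|$. Each $\bar\beta_{lj}$ lies between the smallest and largest $\beta^*_{ij}$, so $|\beta^*_{Ij}-b_{lj}|\le R_j+e$. Thus $e\le\kappa_m(R_j+e)$, which is the stated bound.

*Part 3.* Put $\omega=\sum_{k\in G_l}w_{mk}$ and $\tilde\beta=E(\omega\beta^*_{Ij})/E\omega$. Then $\tilde\beta$ is the $\pi_{mk}$-weighted average of $\bar\beta_{mkj}$ over $k\in G_l$. Since $E\{\omega(\beta^*_{Ij}-\tilde\beta)\}=0$,
$$
|\bar\beta_{m'lj}-\tilde\beta|=\frac{\big|E\{(w_{m'l}-\omega)(\beta^*_{Ij}-\tilde\beta)\}\big|}{\pi_{m'l}}\le\rho R_j .
$$
Apply part 2 at both levels and use the triangle inequality. ∎

## References

Chen, Y., D. Song, X. Xi, and Y. Zhang (2024). Local minima structures in Gaussian mixture models. *IEEE Transactions on Information Theory 70*. arXiv:2009.13040.

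de Chaisemartin, C. and X. D'Haultfœuille (2020). Two-way fixed effects estimators with heterogeneous treatment effects. *American Economic Review 110*(9), 2964–2996.

Feinstein, A. R., D. M. Sosin, and C. K. Wells (1985). The Will Rogers phenomenon: stage migration and new diagnostic techniques as a source of misleading statistics for survival in cancer. *New England Journal of Medicine 312*(25), 1604–1608.

Khalili, A. and J. Chen (2007). Variable selection in finite mixture of regression models. *Journal of the American Statistical Association 102*(479), 1025–1038.

Khalili, A., P. Liu, H. Nguyen, and N. Ho (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.

Leroux, B. G. (1992). Consistent estimation of a mixing distribution. *The Annals of Statistics 20*(3), 1350–1360.

Ren, M., Q. Zhang, S. Zhang, T. Zhong, J. Huang, and S. Ma (2022). Hierarchical cancer heterogeneity analysis based on histopathological imaging features. *Biometrics 78*(4), 1579–1591.

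Saari, D. G. (1989). A dictionary for voting paradoxes. *Journal of Economic Theory 48*(2), 443–475.

Städler, N., P. Bühlmann, and S. van de Geer (2010). $\ell_1$-penalization for mixture regression models. *Test 19*, 209–256.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics 9*(6), 1135–1151.

Teicher, H. (1963). Identifiability of finite mixtures. *The Annals of Mathematical Statistics 34*(4), 1265–1269.

Wang, R., S. Zhang, and S. Ma (in press). Effects-nested multi-level supervised heterogeneity analysis. *Statistica Sinica*. doi:10.5705/ss.202025.0147.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica 50*(1), 1–25.
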